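# Secure State Estimation via Global Gaussian–Bernoulli Selection: Horizon-Independent Error Bounds under a Sensor Redundancy Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gaussian–Bernoulli secure (GBS) estimator of Chen, Yang, Duan, Li and Shi fits a state trajectory to sensor readings and pays a penalty $\alpha$ for each reading it rejects. Its mean-square error bound assumes that the retained clean readings are almost surely observable in every window. We show that this hypothesis never holds under Gaussian noise, and that the original local search can diverge without any attack. We then prove a horizon-independent bound that assumes nothing about the retained readings. It covers every solution within $\alpha/2$ of the global minimum, arbitrary attack values and unstable plants. It requires a positive redundancy margin for the attack locations and an explicit lower bound on $\alpha$. For a fixed linear plant, such a solution can be computed in polynomial time. In a scalar three-sensor example, the bound on $\alpha$ is sharp to first order as the instability grows. For deterministic attack locations with a positive margin in every block and large $\alpha$, we also bound the false-alarm probability away from attacks and the distance to the smoother that knows those locations.

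## 1. Introduction

A cyber-physical system (CPS) often receives its measurements over a network that an adversary can reach. Its estimator must then decide which readings to trust. For an unstable plant, one wrong decision can have lasting effects: the estimate drifts, honest readings begin to look anomalous, and they are rejected in turn.

Several estimators resist sensor attacks. Fawzi et al. [2] characterized the correctable attacks in noiseless systems. For $s$ fixed attacked sensors and bounded disturbances, Nakahira and Mo [3] showed that resilient estimation is possible exactly when the system remains detectable after any $2s$ sensors are removed. Mishra et al. [4] treated a fixed attacked set under Gaussian noise by searching over sensor subsets. Kircher et al. [5] bounded the error of batch estimators in terms of the noise accumulated over the horizon. Chen, Koehler, Moitra and Yau [6] obtained time-averaged guarantees for randomly timed corruptions when the powers of the system matrix are bounded.

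Less is known about estimators that simply cap the quadratic cost of each reading. Yao et al. [7] bounded the error of a data-driven moving horizon estimator of this kind. Their result needs no model, but it assumes bounded measurement noise, no process noise, a compact state set and a sufficiently accurate prior. The closest work is the GBS estimator [1], which derives the capped cost from a mixture model. Theorem 4 of [1] gives a pathwise error inequality, and deduces a horizon-independent mean-square bound from a hypothesis on the readings that the estimator retains. It leaves open whether the estimator actually retains enough clean readings.

We answer this question for the same objective function. Our contributions are the following.

1. We show that the almost-sure hypothesis of [1, Theorem 4] always fails, and that it cannot simply be dropped for the local search used there (Proposition 1).
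2. We prove a horizon-independent moment bound for every near-optimal solution, under a margin condition on the attack locations and an explicit condition on $\alpha$ (Theorem 2). This is the main result. Such a solution is computable in polynomial time for a fixed linear plant (Theorem 1).
3. For deterministic attack locations with a positive margin in every block and large $\alpha$, we show that the estimate is close to the oracle smoother away from attacked times (Theorem 3).
4. We show by a three-sensor example that a lower bound on $\alpha$ is necessary, and that ours has the correct leading constant there (Theorem 4).

Section 2 states the problem, and Section 3 gives the algorithm. Section 4 contains the stability results, Section 5 the examples, and Section 6 the conclusion. The longer proofs are in the Appendix.

**Notation:** Norms are Euclidean, $\|x\|_S^2=x^\top Sx$, and $\|x\|_{L^q}=(\mathbb E\|x\|^q)^{1/q}$. The spectral radius is $\rho(A)$, and $\chi=\log\max\{1,\rho(A)\}$. Intervals of time consist of integers. The letter $c$ denotes a positive constant that may change between occurrences and never depends on the horizon or the time index.

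## 2. Problem Formulation

### 2.1 Cyber-Physical System Model

The plant and its $M$ sensors satisfy
$$
x_{t+1}=Ax_t+w_t,\qquad y_{t,i}=C_ix_t+v_{t,i}+o_{t,i},\qquad 0\le t\le N .
$$
Here $x_t\in\mathbb R^n$, the sensors have total output dimension $m$, and we put $d=n+m$. The variables $x_0\sim\mathcal N(0,P_0)$, $w_t\sim\mathcal N(0,Q)$ and $v_{t,i}\sim\mathcal N(0,I)$ are independent, with $P_0,Q\succ0$. Other positive definite sensor covariances reduce to this case by whitening.

A *reading* is a pair $(t,i)$. Each reading is *attacked* or *clean*, and $o_{t,i}=0$ for clean readings. Both the attack locations and the attack values may depend on all past and future noise.

### 2.2 Problem of Interest

For a trajectory $X=(x_0,\dots,x_N)$, put $(DX)_j=Q_j^{-1/2}(x_j-Ax_{j-1})$, where $x_{-1}=0$, $Q_0=P_0$ and $Q_j=Q$ for $j\ge1$. Let $\nu=M(N+1)$, and let $\mathcal O$ denote the set of retained readings.

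**Problem 1 (GBS objective [1]).** Minimize
$$
\mathcal W(X,\mathcal O)=\|DX\|^2+\sum_{(j,i)\in\mathcal O}\|y_{j,i}-C_ix_j\|^2+\alpha(\nu-|\mathcal O|).
$$

For fixed $\mathcal O$, the minimizer $\hat X_{\mathcal O}$ is the Gaussian smoother on those readings. Write $J(\mathcal O)$ for its cost. The search in [1, Algorithm 3] stops at a *one-flip optimal* set: no single insertion or deletion lowers $J$ by more than a tolerance $\varepsilon\ge0$.

We call a pair $(\hat X,\mathcal O)$ *near-optimal* if
$$
\mathcal W(\hat X,\mathcal O)\le\inf\mathcal W+\alpha/2 .
$$
Such pairs are always chosen measurably.

We will twice use the following fact about a scalar plant $A=\lambda$ with $|\lambda|>1$. For every $T>0$, the event
$$
\mathcal E_T=\{|x_t|\ge2T|\lambda|^t\text{ for all }t\ge0\}
$$
has positive probability. Indeed, $\lambda^{-t}x_t=x_0+\sum_{j<t}\lambda^{-j-1}w_j$. The partial sums are almost surely bounded and are independent of $x_0$, which has unbounded support.

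**Proposition 1 (Limits of one-flip selection).**

(a) For every system, horizon, penalty, tolerance and attack, there is positive probability that no one-flip optimal set contains a clean reading.

(b) Let $n=m=M=C_1=1$ and $A=\lambda$ with $|\lambda|>1$, and suppose there is no attack. For every $\alpha>0$, the output of [1, Algorithm 3] satisfies $\mathbb E|\hat x_N-x_N|^2\ge c\lambda^{2N}$.

*Proof.* (a) A retained squared residual is at most $\alpha+\varepsilon$, since otherwise deleting the reading would save more than $\varepsilon$. The vector of retained residuals is $\Sigma_{\mathcal O}^{-1}y_{\mathcal O}$, where $\Sigma_{\mathcal O}$ is the nominal covariance of $y_{\mathcal O}$. Hence $\|y_{\mathcal O}\|\le T_N$ for a deterministic $T_N$. The nominal outputs have a nondegenerate Gaussian law, so with positive probability each has norm greater than $T_N$.

(b) Choose $T^2>\alpha\sup_t\lambda^{-2t}\operatorname{Var}y_t$. With positive probability, $\mathcal E_T$ holds and $|v_t|\le T|\lambda|^t$ for all $t$. Then $y_t^2>\alpha\operatorname{Var}y_t\ge\alpha$ for all $t$. The initialization and the simultaneous update of [1] compare $y_t^2$ with $\alpha$, so both reject every reading. A single insertion changes $J$ by $y_t^2/\operatorname{Var}y_t-\alpha>0$. The search therefore returns $\hat X=0$. ∎

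By part (a), the retained clean readings cannot be almost surely observable. The pathwise inequality of [1] remains valid, as does its bound on the event where the window condition holds. Part (b) shows that the complementary event can dominate the mean-square error.

## 3. State Estimation with Selected Data: A Dynamic Programming Approach

This section shows that near-optimality is computationally attainable. Related indicator problems have exact algorithms on trees [8] and under margin and conditioning assumptions [9], as well as approximation schemes for banded matrices [10, 11]. We need a running time that does not depend on the attack values and that allows unstable plants. We use the pruning rule of relaxed dynamic programming [12].

Process the readings in chronological order. Suppose $k$ have been processed, the current time is $t$, and $\mathcal O$ is a subset of them. Define a positive definite quadratic form on $\mathbb R^{n+1}$ by
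$$
V_{\mathcal O}(x,\zeta)=\min_{x_{0:t}:\,x_t=x}\Big\{\sum_{j\le t}\|(DX)_j\|^2+\sum_{(j,i)\in\mathcal O}\|\zeta y_{j,i}-C_ix_j\|^2\Big\}+\alpha\zeta^2(1+k-|\mathcal O|). \tag{1}
$$

**Algorithm 1 (Global GBS selection).** Put $\delta=1/(4\nu(\nu+1))$. Start with the single form $\|x\|_{P_0^{-1}}^2+\alpha\zeta^2$, and store with each form its retained set.

1. For each reading $(t,i)$, replace every listed $V$ by $V+\|\zeta y_{t,i}-C_ix\|^2$ (retain) and $V+\alpha\zeta^2$ (reject).
2. After each reading, scan the list. Discard $V$ if an already kept form $V'$ satisfies $V'\le(1+\delta)V$ everywhere.
3. When time advances, replace each $V$ by $\min_z\{V(z,\zeta)+\|x-Az\|_{Q^{-1}}^2\}$.
4. At the end, choose the listed set $\mathcal O$ with the least $\min_xV_{\mathcal O}(x,1)$. Return $(\hat X_{\mathcal O},\mathcal O)$.

**Theorem 1 (Near-optimal selection).** For all data and all $\alpha>0$, Algorithm 1 returns a near-optimal pair. For fixed $(A,Q,P_0)$, its number of arithmetic operations is bounded by a polynomial of degree $O(n^3)$ in $N$, $m$ and $\max_i\|C_i\|$. This polynomial does not depend on $\alpha$ or on the data.

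Appendix A gives the proof.

## 4. Secure State Estimation and Stability Analysis

### 4.1 Redundancy Margin

Write $\mathbb R^n=E_u\oplus E_s$, where $E_u$ and $E_s$ are the invariant subspaces of $A$ for the eigenvalues with $|\lambda|\ge1$ and $|\lambda|<1$. Fix $L\ge1$, and consider the blocks $B_k=[kL,(k+1)L)$ contained in $[0,N]$.

A set of readings in $B_k$ is *detecting* if no nonzero $x\in E_u$ satisfies $C_iA^{j-kL}x=0$ for all its members $(j,i)$. This is the window condition of [1], imposed only on $E_u$.

Let $a_k$ be the number of attacked readings in $B_k$. Let $r_k$ be the least number of clean readings whose deletion leaves the clean readings of $B_k$ non-detecting. If $E_u=\{0\}$, put $r_k=ML+1$. The *margin* of the block is
$$
g_k=r_k-a_k .
$$
It is determined by the system and the attack locations. The estimator is told neither $L$ nor the margins.

**Assumption 1 (Positive margin).** There are $\eta,h,c_0>0$ such that, for every horizon and every set $\mathcal K$ of consecutive blocks,
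$$
\mathbb P\Big(\sum_{k\in\mathcal K}g_k<\eta L|\mathcal K|\Big)\le c_0e^{-hL|\mathcal K|}.
$$

If always $g_k\ge\eta L$, this holds for every $h$. The assumption also permits bursts during which all sensors are attacked.

### 4.2 Stability under Global Selection

For $u>d$, define
$$
\Lambda(u)=\tfrac12\big(u-d-d\log(u/d)\big).
$$

**Theorem 2 (Error bound without a selection hypothesis).** Suppose Assumption 1 holds. Let $q>0$ and $\alpha_0$ satisfy
$$
\alpha_0\eta>d,\qquad\min\{h,\Lambda(\alpha_0\eta)\}>q\chi. \tag{2}
$$
Then, for every $\alpha\ge\alpha_0$, all attack values and every near-optimal pair,
$$
\sup_{N\ge0}\ \max_{0\le t\le N}\mathbb E\|\hat x_t-x_t\|^q\le c\,\alpha^{q/2}.
$$
The constant depends only on the system and on $L,\eta,h,c_0,q,\alpha_0$.

Appendix B gives the proof, which follows the pattern of Peierls' argument [14]. On an interval of large error, we replace the estimate by the true trajectory. This lowers the cost unless the noise energy is unusually large or the margin is unusually small. Long intervals of large error are therefore exponentially rare.

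For $q=2$, the theorem gives the horizon-independent mean-square bound sought in [1], with the same order in $\alpha$. Taking $t=N$ gives a causal estimator. Condition (2) involves neither $Q$, $P_0$ nor the conditioning of any Gramian. If $\rho(A)\le1$, it reduces to $\alpha_0\eta>n+m$, and all moments are bounded.

The margin can often be found by counting sensors. When $\rho(A)\ge1$, let $M_*$ be the least number of sensors whose removal makes the system undetectable.

**Corollary 1 (Explicit condition).** Suppose $\rho(A)\ge1$, and no ratio of two distinct eigenvalues of modulus at least one is a root of unity. Let $0\le2s<M_*$ and $u=\alpha(M_*-2s)>d$. Near-optimal pairs satisfy $\sup_{N,t}\mathbb E\|\hat x_t-x_t\|^q<\infty$ in each of the following cases.

(a) For some fixed $b$, every interval of $\ell$ times contains at most $s\ell+b$ attacked readings, and $\Lambda(u)>q\log\rho(A)$.

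(b) Readings are attacked independently with probability $s/M$, $\rho(A)=1$, and $q>0$ is arbitrary.

*Proof.* Schmidt's theorem [15] states that a nonzero complex linear recurrence of order at most $n$ has at most $z(n)$ zeros, provided its characteristic roots are nonzero and no ratio of two distinct roots is a root of unity.

For nonzero $x\in E_u$, at least $M_*$ sensors have $C_iA^jx\not\equiv0$, because removing those sensors destroys detectability. Thus $x$ gives a nonzero output at no fewer than $M_*(L-z(n))$ readings of a block. Hiding $x$ requires each of them to be attacked or deleted. Hence
$$
g_k\ge M_*(L-z(n))-2a_k .
$$
Fix $0<\eta<M_*-2s$ and take $L$ with $M_*-2s-M_*z(n)/L>\eta$. In case (a), the event in Assumption 1 is empty for large $|\mathcal K|$, so any $h$ is allowed. In case (b), Hoeffding's inequality gives some $h>0$. Taking $\eta$ close to $M_*-2s$ yields (2). ∎

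For integer $s$, the requirement $2s<M_*$ is the one that is necessary in [3] even for a fixed attacked set. The role of roots of unity and of zeros of recurrences is familiar from estimation with lost packets [16, 17].

Theorem 2 also extends to nonlinear plants, a direction proposed in [1]. We make no computational claim in that setting.

**Corollary 2 (Nonlinear time-varying systems).** In the model and in Problem 1, replace $Ax_{j-1}$ by $f_j(x_{j-1})$, with $f_0=0$, and $C_ix_j$ by $\phi_{j,i}(x_j)$. Suppose the $f_j$ are $e^{\chi}$-Lipschitz for some $\chi\ge0$, and the $\phi_{j,i}$ are uniformly Lipschitz. Fix $\gamma>0$. Call a set $S$ of readings in $B_k$ detecting if all noise-free trajectories $z,z'$ on $B_k$ satisfy
$$
\sum_{(j,i)\in S}\|\phi_{j,i}(z_j)-\phi_{j,i}(z'_j)\|^2\ge\gamma\|z_{kL}-z'_{kL}\|^2 .
$$
With this $\chi$ and the resulting margins, Theorem 2 holds, with a constant that also depends on $\gamma$.

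The proof is at the end of Appendix B.

### 4.3 Comparison with the Oracle Smoother

We return to linear systems. Let $X^\circ$ be the Gaussian smoother that uses exactly the clean readings. Let $\Delta_t$ be the distance from $t$ to the nearest attacked time, with $\Delta_t=\infty$ if there is none.

**Theorem 3 (False alarms and oracle comparison).** Suppose the attack locations are deterministic and $g_k\ge1$ for every block. Let $q\ge1$. There are positive constants $\alpha_1,\Delta_0,c,\kappa$ and $\varrho<1$, depending only on the system, $L$ and $q$, with the following property. For $\alpha\ge\alpha_1$, all attack values and every near-optimal pair of the form $(\hat X_{\mathcal O},\mathcal O)$,
$$
\mathbb P(\text{some reading at time }t\text{ is rejected})\le ce^{-\kappa\alpha}\qquad\text{if }\Delta_t>\Delta_0, \tag{3}
$$
$$
\|\hat x_t-x_t^\circ\|_{L^q}\le c\sqrt\alpha\,\varrho^{\Delta_t}+ce^{-\kappa\alpha}\qquad\text{for all }t\le N. \tag{4}
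$$

Appendix C gives the proof. Without attacks, $X^\circ$ is the minimum mean-square error estimate. By (4), the price of robustness is then exponentially small in $\alpha$, uniformly in the horizon.

## 5. Examples

### 5.1 Multiple Attacks in a Multi-sensor System

The last experiment of [1] has a scalar random walk and twenty sensors, five of which are attacked. With $L=1$ we have $g_k=15-5=10$ and $d=21$. Theorem 2 bounds every moment when $\alpha>2.1$, whatever the five sensors report. For $\alpha=6$ we have $\Lambda(60)>8.47$, so the mean-square error stays bounded for any scalar plant with $|A|\le69$.

A zero margin does not suffice for any estimator. Take a scalar plant with $|A|\ge1$ and two identical sensors. Let one of them report noisy outputs of an independent copy $x'$ of the plant. The data have the same law whichever sensor is attacked. For one of the two choices, the mean-square error is therefore at least $\mathbb E|x_t-x_t'|^2/4$, which is unbounded.

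### 5.2 The Critical Penalty

Consider a scalar plant $A=\lambda$ with $Q=P_0=1$ and three sensors with $C_i=1$. The third sensor is attacked and always reports zero. For $|\lambda|\ge1$ and $L=1$, we have $g_k=1$ and $d=4$. Let $p_\alpha$ be the probability that a standard normal variable has square greater than $\alpha$.

**Theorem 4 (Necessity of a large penalty).** In this example, every choice of near-optimal pairs has the following properties.

(a) If $|\lambda|>1$, then $\mathbb E|\hat x_N-x_N|^q\ge c(|\lambda|^qp_\alpha)^N$ for all $\alpha,q>0$.

(b) If $\lambda=1$ and $\alpha$ is sufficiently small, then $\mathbb E|\hat x_N-x_N|^2\ge cN$ for large $N$.

Appendix D gives the proof. For $|\lambda|>1$, the mean-square error is thus bounded if $\alpha>4$ and $\Lambda(\alpha)>2\log|\lambda|$. It is unbounded if $\log(1/p_\alpha)<2\log|\lambda|$. Both $\Lambda(\alpha)$ and $\log(1/p_\alpha)$ equal $\alpha/2+O(\log\alpha)$ for large $\alpha$. The two thresholds are therefore both
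$$
\alpha=4\log|\lambda|+O(\log\log|\lambda|)\qquad\text{as }|\lambda|\to\infty .
$$
In particular, the factor $\tfrac12$ in $\Lambda$ cannot be increased in Theorem 2.

## 6. Conclusion

Near-optimal solutions of the GBS problem have horizon-independent error when the attack locations leave a positive margin and condition (2) holds. No hypothesis on the estimator's own decisions is needed. The examples show that none of the three ingredients can simply be removed: global selection, a positive margin, and a sufficiently large penalty.

Some limitations remain. The running time in Theorem 1 has a high degree, and we have not tested the algorithm numerically. The constants in the error bounds are not optimized. The penalty condition is proved sharp only to first order, and only for the example of Section 5.2.

## Appendix

### A. Proof of Theorem 1

*Accuracy.* If $V'\le\beta V$ with $\beta\ge1$, then retaining, rejecting and advancing time all preserve this inequality. After $k$ readings, every subset $\mathcal O$ therefore has a listed form bounded by $(1+\delta)^kV_{\mathcal O}$. At the end, $\min_xV_{\mathcal O}(x,1)=J(\mathcal O)+\alpha$. Since $\min J\le J(\emptyset)=\alpha\nu$ and $(1+\delta)^\nu\le1+2\nu\delta$, the optimality gap is at most $2\nu\delta\cdot\alpha(\nu+1)=\alpha/2$.

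*Comparison with a sum of squares.* Fix a stage at time $t$. Under the nominal law, write $\mathbb E[x_j\mid x_t=x]=G_jx$. Every trajectory ending at $x$ has the form $x_j=G_jx+u_j$ with $u_t=0$. Its dynamics cost is $\|x\|^2_{\operatorname{Cov}(x_t)^{-1}}+\|DU\|^2$, where $U=(u_j)$.

On $\{u_t=0\}$, the form $\|DU\|^2$ is the precision form of $(x_0,\dots,x_{t-1})$ given $x_t$. Bounding a largest eigenvalue by a trace gives
$$
\sum_{j,i}\|C_iu_j\|^2\le\Gamma\|DU\|^2,\qquad\Gamma=\sum_{j<t}\sum_i\operatorname{tr}\big(C_i\operatorname{Cov}(x_j\mid x_t)C_i^\top\big).
$$

To bound $\Gamma$, split $x_j$ along the invariant subspaces for $|\lambda|\le1$ and $|\lambda|>1$. The first component has second moment $O((j+1)^{2n-1})$. The second can be predicted from $x_t$ by running the dynamics backward. The prediction error is a geometrically weighted sum of noises and has bounded second moment. Thus $\Gamma\le c(N+1)^{2n}\sum_i\|C_i\|^2$, where $c$ depends only on $(A,Q,P_0)$.

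Let $\bar V_{\mathcal O}$ be (1) evaluated at $U=0$ instead of minimized. Let $r(U)$ be the vector of retained residuals. Then
$$
\|r(0)\|^2\le\big(\|r(U)\|+\sqrt\Gamma\|DU\|\big)^2\le(1+\Gamma)\big(\|r(U)\|^2+\|DU\|^2\big).
$$
Hence $V_{\mathcal O}\le\bar V_{\mathcal O}\le(1+\Gamma)V_{\mathcal O}$.

*List size.* Put $p=n+1$, $\omega=p+m(N+1)$ and $\xi=(x,\zeta)$. The form $\bar V_{\mathcal O}$ is a sum of at most $2\omega$ squares of linear forms, counted with repetition. These come from a family of at most $\omega$ forms that does not depend on $\mathcal O$: the form $\sqrt\alpha\,\zeta$, and the components of $\operatorname{Cov}(x_t)^{-1/2}x$ and of $\zeta y_{j,i}-C_iG_jx$.

Among the forms that occur, choose $p$ whose coefficient matrix $\Phi$ has the largest absolute determinant, as in the construction of barycentric spanners [13]. This matrix is invertible. By Cramer's rule, every occurring form is a combination of its rows with coefficients in $[-1,1]$. Therefore
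$$
(1+\Gamma)^{-1}\|\Phi\xi\|^2\le V_{\mathcal O}(\xi)\le2\omega p\|\Phi\xi\|^2 .
$$

In the coordinates $\Phi\xi$, the matrix of $V_{\mathcal O}$ has entries in $[-2\omega p,2\omega p]$. Partition these symmetric matrices into cubes of side $\delta/(p(1+\Gamma))$. Two forms with the same $\Phi$ and the same cube differ by at most $\delta(1+\Gamma)^{-1}\|\Phi\xi\|^2$. Each is then at most $1+\delta$ times the other, so at most one survives pruning. The list has at most
$$
\omega^p\big(1+4\omega p^2(1+\Gamma)/\delta\big)^{p(p+1)/2}
$$
members. Each comparison is a semidefiniteness test of order $p$, and there are $\nu$ stages. This proves the operation count. ∎

### B. Proof of Theorem 2

In this appendix and the next, constants do not depend on $\alpha$ in the stated range. Let $X$ be the true trajectory. Put $e_j=\hat x_j-x_j$ on $[0,N]$, and $e_j=0$ elsewhere.

For a nonempty interval $I=(\sigma,\tau)$ with $-1\le\sigma<\tau\le N+1$, define the following quantities.

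- $W_I$ is the part of $\mathcal W(\hat X,\mathcal O)$ indexed by times in $I$, including the terms $\|(D\hat X)_j\|^2$ and the rejection penalties.
- $a(I)$ is the number of attacked readings in $I$.
- $Z_I=\sum_{\sigma<j\le\min(\tau,N)}\big(\|(DX)_j\|^2+\sum_i\|v_{j,i}\|^2\big)$ is the noise energy.

For fixed $I$, the variable $Z_I$ is chi-square with at most $d(|I|+1)$ degrees of freedom.

**Lemma 1.** For any sequence $U=(u_j)$ with $u_{-1}=0$, and any set $S$ of readings at times in $I$,
$$
\sum_{\substack{B_k\subset I\\ S\text{ detecting on }B_k}}\ \sum_{j\in B_k}\|u_j\|^2\le c\Big(\|u_\sigma\|^2+\sum_{j\in I}\|(DU)_j\|^2+\sum_{(j,i)\in S}\|C_iu_j\|^2\Big).
$$

*Proof.* Let $u_j^s$ be the component of $u_j$ in $E_s$. It obeys an exponentially stable recursion driven by $(DU)_j$. Young's convolution inequality gives
$$
\sum_{j\in I}\|u_j^s\|^2\le c\Big(\|u_\sigma\|^2+\sum_{j\in I}\|(DU)_j\|^2\Big).
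$$
On a block where $S$ is detecting, consider the quadratic form
$$
\|u_{kL}^s\|^2+\sum_{j\in B_k,\ j>kL}\|(DU)_j\|^2+\sum_{(j,i)\in S,\ j\in B_k}\|C_iu_j\|^2 .
$$
If it vanishes, then $u_j=A^{j-kL}u_{kL}$ with $u_{kL}\in E_u$ and zero outputs on $S$. Thus $u_{kL}=0$, and the form is positive definite in $(u_j)_{j\in B_k}$. Up to time shifts there are finitely many such forms, so they have a common positive lower bound. Summing over the blocks proves the lemma. ∎

Call a block *informative* if its retained clean readings are detecting. Apply Lemma 1 to the error, with $S$ the retained clean readings. We have $De=D\hat X-DX$, and $C_ie_j=v_{j,i}-(y_{j,i}-C_i\hat x_j)$ on $S$. Hence
$$
\sum_{\text{informative }B_k\subset I}\ \sum_{j\in B_k}\|e_j\|^2\le c_1\big(\|e_\sigma\|^2+W_I+Z_I\big). \tag{5}
$$

**Lemma 2.** For a near-optimal pair and $0<\theta\le1$,
$$
W_I\le(1+\theta)Z_I+\alpha a(I)+\frac{c_2}{\theta}\big(\|e_\sigma\|^2+\|e_\tau\|^2\big)+\frac\alpha2 . \tag{6}
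$$

*Proof.* On $I$, replace $\hat x_j$ by $x_j$ and retain exactly the clean readings. Only the terms in $W_I$ and the transition into $\tau$ change. The latter is absent if $\tau=N+1$.

The new measurement residuals and interior transition residuals are the true noises. The two boundary transition residuals become
$$
(DX)_{\sigma+1}-Q_{\sigma+1}^{-1/2}Ae_\sigma\qquad\text{and}\qquad(DX)_\tau+Q^{-1/2}e_\tau .
$$
Apply $\|u+u'\|^2\le(1+\theta)\|u\|^2+(2/\theta)\|u'\|^2$ to both. The replacement lowers the total cost by at most $\alpha/2$, and the old cost of the transition into $\tau$ is nonnegative. This gives (6). ∎

*Step 1: a pathwise inequality.* Fix $\theta\in(0,1]$, and put $F=ML+1$ and $K=c_1F/\theta$. An *excursion* is a maximal interval on which $\|e_j\|^2>K\alpha$. Let $I=(\sigma,\tau)$ be an excursion of length $\ell$. Then $\|e_\sigma\|^2\le K\alpha$ and $\|e_\tau\|^2\le K\alpha$.

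Let $n_I$ be the number of informative blocks in $I$. By (5), $n_IK\alpha\le c_1(K\alpha+W_I+Z_I)$, so
$$
\alpha Fn_I\le c_1F\alpha+\theta(W_I+Z_I).
$$
Every other block in $I$ contains at least $r_k$ rejected readings, each costing $\alpha$. Since $r_k\le F$,
$$
\alpha\sum_{B_k\subset I}r_k\le W_I+\alpha Fn_I\le(1+\theta)W_I+\theta Z_I+c_1F\alpha .
$$
Fewer than $2L$ times of $I$ lie outside the blocks it contains. Therefore $(1+\theta)a(I)\le\sum_{B_k\subset I}a_k+2ML+\theta M\ell$. Substituting (6) and using $(1+\theta)^2+\theta\le1+4\theta$ gives
$$
\sum_{B_k\subset I}g_k\le(1+4\theta)\frac{Z_I}{\alpha}+\theta M\ell+c_\theta , \tag{7}
$$
where $c_\theta$ does not depend on $I$, $N$ or $\alpha$.

*Step 2: the probability of an excursion.* By (2), we can fix $\theta$ so small that
$$
u=\frac{\alpha_0(\eta-\theta M)}{1+4\theta}>d,\qquad h'=\min\{h,\Lambda(u)\}>q\chi .
$$
Fix an interval $I$ of length $\ell$, and let $\mathcal A_I$ be the event that $I$ is an excursion. For $\ell$ above a constant, (7) shows that $\mathcal A_I$ implies
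$$
\sum_{B_k\subset I}g_k<\eta(\ell-2L)\qquad\text{or}\qquad Z_I\ge u\ell-c .
$$
The first event has probability at most $ce^{-h\ell}$ by Assumption 1. For the second, Chernoff's bound with parameter $\vartheta=(1-d/u)/2$ gives
$$
\mathbb P(Z_I\ge u\ell-c)\le(1-2\vartheta)^{-d(\ell+1)/2}e^{-\vartheta(u\ell-c)}\le ce^{-\Lambda(u)\ell}.
$$
The union bound needs no independence between the attack and the noise. Enlarging the constant to cover small $\ell$, we obtain $\mathbb P(\mathcal A_I)\le ce^{-h'\ell}$.

*Step 3: the error during an excursion.* For $t\in I$,
$$
e_t=A^{t-\sigma}e_\sigma+\sum_{j=\sigma+1}^tA^{t-j}Q_j^{1/2}(De)_j .
$$
We have $\|A^k\|\le c(k+1)^{n-1}e^{\chi k}$ and $\sum_{j\in I}\|(De)_j\|^2\le2W_I+2Z_I$. Together with (6), these give, on $\mathcal A_I$,
$$
\|e_t\|^2\le c\,\alpha\,\ell^{2n}e^{2\chi\ell}(\ell+Z_I/\alpha_0). \tag{8}
$$
Choose $\beta\in(0,1)$ with $\beta h'>q\chi$. Each fixed moment of $Z_I/\ell$ is bounded uniformly in $I$. Hölder's inequality therefore yields
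$$
\mathbb E\big[\|e_t\|^q\mathbf 1_{\mathcal A_I}\big]\le c\,\alpha^{q/2}\ell^{q(n+1/2)}e^{-(\beta h'-q\chi)\ell}.
$$
At most $\ell$ intervals of length $\ell$ contain $t$, and $\|e_t\|^2\le K\alpha$ outside excursions. Summing over $\ell$ proves the theorem. ∎

*Proof of Corollary 2.* Steps 1–3 use the system only through (5), (6) and (8). In Lemma 2, the term $Ae_\sigma$ becomes $f_{\sigma+1}(\hat x_\sigma)-f_{\sigma+1}(x_\sigma)$, whose norm is at most $e^\chi\|e_\sigma\|$. So (6) holds. The recursion
$$
\|e_j\|\le e^\chi\|e_{j-1}\|+c\big(\|(D\hat X)_j\|+\|(DX)_j\|\big)
$$
gives (8).

For (5), take an informative block, and let $\Xi$ be the sum of the estimator's cost and the noise energy at its times. Start noise-free trajectories from $\hat x_{kL}$ and $x_{kL}$. By the Lipschitz bounds, they stay within $c\sqrt\Xi$ of $\hat X$ and $X$ on the block. Their outputs therefore differ by at most $c\sqrt\Xi$ on each retained clean reading. Hence $\gamma\|e_{kL}\|^2\le c\,\Xi$. The recursion extends this bound to the whole block, and summing over blocks gives (5). ∎

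### C. Proof of Theorem 3

Assumption 1 holds with $\eta=1/L$ and every $h$. Take $\alpha_1$ large enough that Theorem 2 applies with exponent $2q$.

*Long excursions.* Use (7) with $\theta=1/(2ML)$ and the corresponding $K$. Its left side is at least $\ell/L-2$. Hence there is $\ell_0$, independent of $\alpha$, such that an excursion of length $\ell\ge\ell_0$ has $Z_I\ge\alpha\ell/(20L)$. After enlarging $\alpha_1$, the probability that a given time lies in such an excursion is at most
$$
\sum_{\ell\ge\ell_0}\ell\,2^{d(\ell+1)/2}e^{-\alpha\ell/(80L)}\le ce^{-\kappa\alpha}.
$$

*False alarms.* Let $b$ be an integer to be chosen, put $\Delta_0=(b+1)L+\ell_0$, and suppose $\Delta_t>\Delta_0$. Outside an event of probability at most $ce^{-\kappa\alpha}$, both of the following hold:

- Neither of the times $t\pm(b+1)L$ lies in an excursion of length at least $\ell_0$.
- The noise energy at times within distance $\Delta_0$ of $t$ is at most $\alpha/16$.

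There are then $\sigma<t<\tau$, within distance $\Delta_0$ of $t$, with $\|e_\sigma\|^2,\|e_\tau\|^2\le K\alpha$. We may choose them so that $\sigma=-1$ or $\sigma\le t-(b+1)L$, and so that $\tau=N+1$ or $\tau\ge t+(b+1)L$.

The interval $I=(\sigma,\tau)$ has no attacked readings. Lemma 2 with $\theta=1$ gives $W_I\le c_3\alpha$, and the right side of (5) is then at most $c_4\alpha$. Neither $c_3$ nor $c_4$ depends on $b$. A non-informative block costs at least $\alpha$, so $I$ contains at most $c_3$ of them.

Take $b>c_3$. If $\sigma=-1$, put $\sigma'=-1$. Otherwise $(\sigma,t)$ contains at least $b$ blocks, and (5) gives a time $\sigma'\in(\sigma,t)$ with $\|e_{\sigma'}\|^2\le c_4\alpha/(b-c_3)$. Choose $\tau'>t$ in the same way. A second application of Lemma 2 gives
$$
W_{(\sigma',\tau')}\le\frac\alpha8+\frac{2c_2c_4\alpha}{b-c_3}+\frac\alpha2 .
$$
For a sufficiently large constant $b$, this is less than $\alpha$. No reading at time $t$ is then rejected, which proves (3).

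*Oracle comparison.* Let $\mathcal G$ be the set of all clean readings. Let $H$ be the block tridiagonal matrix of the form $\|DU\|^2+\sum_{\mathcal G}\|C_iu_j\|^2$. Every block is detecting for $\mathcal G$, since $r_k\ge1$. Lemma 1 with $I=[0,N]$ controls all times in blocks, and the dynamics control the remaining times, of which there are fewer than $L$. Thus $\mu I\preceq H\preceq\mu'I$ with $0<\mu<\mu'$ independent of $N$.

As in [1] (see also [18]), the expansion $H^{-1}=\mu'^{-1}\sum_{k\ge0}(I-H/\mu')^k$ gives
$$
\|(H^{-1})_{tj}\|\le\varrho^{|t-j|}/\mu,\qquad\varrho=1-\mu/\mu'.
$$
Subtracting the normal equations of the two smoothers gives
$$
\big(H(\hat X-X^\circ)\big)_j=\sum_i\big(\mathbf 1_{(j,i)\in\mathcal O}-\mathbf 1_{(j,i)\in\mathcal G}\big)C_i^\top(y_{j,i}-C_i\hat x_j).
$$
By near-optimality, a retained squared residual is at most $3\alpha/2$. A clean residual equals $v_{j,i}-C_ie_j$, and its $L^{2q}$ norm is at most $c\sqrt\alpha$ by Theorem 2. The right side therefore has $L^{2q}$ norm at most $c\sqrt\alpha$ for every $j$.

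If $\Delta_j>\Delta_0$, the right side vanishes unless a reading at time $j$ is rejected. By (3) and Cauchy–Schwarz, its $L^q$ norm is then at most $c\sqrt\alpha\,e^{-\kappa\alpha/(2q)}$. All other $j$ satisfy $|t-j|\ge\Delta_t-\Delta_0$. Summing against $\varrho^{|t-j|}/\mu$ and decreasing $\kappa$ proves (4). ∎

### D. Proof of Theorem 4

(a) Choose $T>\sqrt{2\alpha}$ so large that
$$
T^2\ge\alpha\sup_t\lambda^{-2t}\operatorname{Var}x_t,\qquad2\sum_{t\ge0}\mathbb P(|v_{t,1}|>T|\lambda|^t)\le p_\alpha/2 .
$$
Consider the event that, for every $t\le N$,
$$
|v_{t,1}-v_{t,2}|>\sqrt{2\alpha},\qquad|v_{t,1}|,|v_{t,2}|\le T|\lambda|^t .
$$
Its probability is at least $\prod_{t\le N}\big(p_\alpha-2\mathbb P(|v_{t,1}|>T|\lambda|^t)\big)\ge p_\alpha^{N+1}/2$. It is independent of $\mathcal E_T$.

When both events occur, the three readings at each time are pairwise more than $\sqrt{2\alpha}$ apart. The measurement cost at each time is then at least $2\alpha$:

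- Retaining at most one reading incurs at least two penalties.
- Retaining two incurs one penalty and at least half their squared difference.
- Retaining three costs at least a third of the sum of the three squared differences.

Thus $\mathcal W(\hat X,\mathcal O)\ge\|D\hat X\|^2+2\alpha(N+1)$. The zero trajectory with only sensor 3 retained costs exactly $2\alpha(N+1)$. Near-optimality gives $\|D\hat X\|^2\le\alpha/2$, and Cauchy–Schwarz gives
$$
|\hat x_N|\le(\alpha\operatorname{Var}x_N/2)^{1/2}\le T|\lambda|^N .
$$
So $|\hat x_N-x_N|\ge T|\lambda|^N$ with probability at least $cp_\alpha^N$.

(b) Let $\sigma\in[-1,N]$ be the last time with $|\hat x_\sigma|\le\sqrt\alpha$, where $\hat x_{-1}=0$. Put $\ell=N-\sigma$. Replacing the estimate after $\sigma$ by zero, and retaining only sensor 3 there, costs at most $2\alpha\ell+\alpha$ on $(\sigma,N]$. In the original solution, sensor 3 costs at least $\alpha$ at each of these times. By near-optimality, the dynamics and the two clean sensors together cost at most $\alpha(\ell+3/2)$ on $(\sigma,N]$.

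Group the times into pairs $\{N-1,N\},\{N-3,N-2\},\dots$. Call a pair *separated* if its four clean readings are pairwise more than $3\sqrt\alpha$ apart. A separated pair contributes at least $3\alpha$ to the cost just bounded. This is clear if at most one of the four readings is retained. If two are retained, their difference is a signed sum of two residuals and at most one transition. Those terms cost at least a third of the squared difference.

Whether a pair is separated depends only on its four clean measurement noises and its one internal process noise. These events are independent, and their common probability tends to one as $\alpha\to0$. Fix $\alpha$ so that it exceeds $2/3$.

By the cost bound, at most $\ell/3+1/2$ of the last $\lfloor\ell/2\rfloor$ pairs are separated. Hoeffding's inequality and a union bound over $\ell$ give a constant $\ell_1$, independent of $N$, with $\mathbb P(\ell\le\ell_1)\ge3/4$. On this event,
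$$
|\hat x_N|\le\sqrt\alpha+\sqrt{\alpha\ell_1(\ell_1+3/2)} .
$$
Meanwhile $|x_N|\ge\sqrt{N+1}/2$ with probability greater than $1/2$. Both events occur with probability at least $1/4$, which proves the claim. ∎

## References

[1] X. Chen, N. Yang, P. Duan, S. Li and L. Shi. Secure state estimation of cyber-physical systems via Gaussian Bernoulli mixture model. arXiv:2411.09956, revised version.

[2] H. Fawzi, P. Tabuada and S. Diggavi. Secure estimation and control for cyber-physical systems under adversarial attacks. *IEEE Trans. Automat. Control* 59, 2014.

[3] Y. Nakahira and Y. Mo. Attack-resilient $H_2$, $H_\infty$, and $\ell_1$ state estimator. arXiv:1803.07053.

[4] S. Mishra, Y. Shoukry, N. Karamchandani, S. Diggavi and P. Tabuada. Secure state estimation against sensor attacks in the presence of noise. arXiv:1510.02462.

[5] A. Kircher, L. Bako, E. Blanco and M. Benallouch. An optimization framework for resilient batch estimation in cyber-physical systems. arXiv:1906.01714.

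[6] S. Chen, F. Koehler, A. Moitra and M. Yau. Kalman filtering with adversarial corruptions. *STOC*, 2022. arXiv:2111.06395.

[7] J. Yao, Z. Huang, X. Li and X. Yin. Online outlier-resilient data-driven moving horizon estimation for linear discrete-time systems. arXiv:2611.32279.

[8] A. Bhathena, S. Fattahi, A. Gómez and S. Küçükyavuz. A parametric approach for solving convex quadratic optimization with indicators over trees. arXiv:2404.08178.

[9] A. Bhathena, S. Fattahi, A. Gómez and S. Küçükyavuz. Solving convex quadratic optimization with indicators over structured graphs. arXiv:2603.02103.

[10] A. Gómez, S. Han and L. Lozano. Real-time solution of quadratic optimization problems with banded matrices and indicator variables. Preprint, 2024.

[11] D. Bienstock and T. Chen. Solving convex QPs with structured sparsity under indicator conditions. arXiv:2411.11722.

[12] B. Lincoln and A. Rantzer. Relaxing dynamic programming. *IEEE Trans. Automat. Control* 51, 2006.

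[13] B. Awerbuch and R. Kleinberg. Adaptive routing with end-to-end feedback: distributed learning and geometric approaches. *STOC*, 2004.

[14] R. Peierls. On Ising's model of ferromagnetism. *Proc. Cambridge Philos. Soc.* 32, 1936.

[15] W. M. Schmidt. The zero multiplicity of linear recurrence sequences. *Acta Math.* 182:243–282, 1999.

[16] S. Y. Park and A. Sahai. Intermittent Kalman filtering: eigenvalue cycles and nonuniform sampling. arXiv:1308.6107.

[17] R. M. Jungers, A. Kundu and W. P. M. H. Heemels. Observability and controllability analysis of linear systems subject to data losses. *IEEE Trans. Automat. Control* 63, 2018.

[18] S. Demko, W. F. Moss and P. W. Smith. Decay rates for inverses of band matrices. *Math. Comp.* 43, 1984.
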